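# Sharp Rates for Scalable Bayes under Informative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Wasserstein pseudo posterior of Savitsky and Srivastava (2018) divides an informative sample of size $n$ into $K$ random subsets and returns the barycenter of the sampling-weighted subset posteriors. Its existing theory fixes $K$ and gives the rate of a single subset. We determine the exact order of its worst-case risk, jointly in $n$ and $K$, for $d$-dimensional models whose log likelihood has Hölder smoothness $s\in(1,2]$. The design is restricted only through its first- and second-order inclusion probabilities, and the sampling fraction may vanish. The risk has the full sample order $1/n$ if and only if $s>2d/(d+2)$ and $K=O(n^{1-1/s})$. Below this smoothness threshold the previously stated rate fails, and a suitable growing $K$ is polynomially more accurate, in the worst case, than fitting the full sample.

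## 1 Introduction

Statistical agencies fit Bayesian models to large surveys in which a unit's chance of selection depends on its response. The pseudo posterior of Savitsky and Toth (2016) corrects for such a design by raising each likelihood contribution to a sampling weight. To speed up its computation, Savitsky and Srivastava (2018) fit $K$ subsets of size $m=n/K$ in parallel and combine the fits through their Wasserstein barycenter. The result is the generalized Wasserstein pseudo posterior (GWPP). Their main theorem states that, for fixed $K$, the GWPP contracts in probability at the subset rate, which is $m^{-1/2}\log m$ in regular models. This does not tell the analyst how many subsets can be used without losing accuracy.

More is known for independent data. Srivastava, Li and Dunson (2018) bound the risk of the barycenter at the subset rate. For a scalar parameter and a three times differentiable likelihood, Li, Srivastava and Dunson (2017) place it within $o_P(m^{-1/2})$ of the full posterior, and within $o_P(n^{-1/2})$ if the maximum likelihood estimator is unbiased. Zhang, Duchi and Wainwright (2013) obtain mean squared error $O(n^{-1}+m^{-2})$ for averages of smooth convex M-estimators.

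For dependent designs, the later theory known to us concerns the undivided sample. Williams and Savitsky (2020) allow persistent dependence within clusters. Han and Wellner (2021) develop uniform limit theorems and apply them to weighted posteriors. Popov (2026) gives a counterexample to their maximal inequality and restores it for conditionally sub-Gaussian designs, a restriction that we do not make.

We show that the worst-case expected squared Wasserstein distance from the unmodified GWPP to the true parameter has order
$$
\frac1n\sum_{k=1}^n\min\left(k^{-\alpha},\,mk^{-2\alpha}\right)+m^{-s},\qquad \alpha=\frac{2s}{d(2-s)} .
$$
For twice differentiable models this is $n^{-1}+m^{-2}$, with no concavity assumption. The first term is the cost of the design, and it *decreases* as the subsets get smaller. Gains from splitting are known in cube-root problems with independent data (Shi, Lu and Song, 2018; Banerjee, Durot and Sen, 2019). The gain here occurs in regular models, where splitting removes part of an error created by the design.

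Our argument has three steps. First, chaining with second moments, in the manner of Pisier (1983), measures how far the design can distort the likelihood near a given point. Second, we approximate a subset posterior mean by the gradient of a convex function, evaluated at the subset score. Third, the random split makes that score nearly Gaussian, so integration by parts cancels much of the distortion. The last step is related to the smoothing effect of subagging (Bühlmann and Yu, 2002), and to the stability on average of gradients of convex functions (Carlier, Delalande and Mérigot, 2024).

## 2 Motivating Design: Hadamard Half-Samples

Pairwise inclusion probabilities can conceal strong dependence between the sample and the responses. Let the population have $N=2^J=2n$ units, and let the response of unit $i$ include a sequence $\omega_i\in\{-1,1\}^{\mathbb N}$. For $k\ge1$, let $\chi_k(\omega)$ be the Walsh function that multiplies the coordinates of $\omega$ marked by the binary digits of $k$.

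Give the units distinct labels $\xi_i\in\{-1,1\}^J$ as follows. Group them by the first $J$ coordinates of $\omega_i$. In each nonempty group, one uniformly chosen unit keeps those coordinates as its label. The other units receive the unused labels by a uniformly random bijection. Then draw $k$ uniformly from $\{1,\dots,N-1\}$ and an independent uniform sign $\tau$, and take
$$
S=\{i:\chi_k(\xi_i)=\tau\}. \tag{1}
$$

We have $|S|=n$. Two distinct labels have the same value of $\chi_k$ for exactly $n-1$ choices of $k$. For every population, therefore, $\pi_i=1/2$ and $\pi_{il}=n(n-1)/\{N(N-1)\}$, exactly as under simple random sampling. Yet the sample favors units with $\chi_k(\omega_i)=\tau$. This use of a Hadamard matrix is classical (Plackett and Burman, 1946); the labeling is what makes it informative.

Section 3 reviews the GWPP. Section 4 states our conditions and results, Section 5 applies them, and Section 6 concludes. The proofs and enabling lemmas are in the Appendix.

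## 3 Stochastic Approximation under Informative Sampling

### 3.1 Preliminaries: Wasserstein Barycenter

Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $W_2$ be the Wasserstein distance of order 2 for the Euclidean norm. The barycenter $\overline\Pi$ of absolutely continuous laws $\Pi_1,\dots,\Pi_K$ on $\Theta$ is the unique minimizer of $\sum_jW_2^2(\cdot,\Pi_j)$. It is the law of $K^{-1}\sum_j\theta_j$ under a suitable coupling of $\theta_j\sim\Pi_j$ (Agueh and Carlier, 2011).

Let $\mu_j$ be the mean of $\Pi_j$, and let $\sigma_j=W_2(\Pi_j,\delta_{\mu_j})$. Then $\overline\Pi$ has mean $K^{-1}\sum_j\mu_j$, and the inequalities of Jensen and Minkowski give
$$
W_2^2(\overline\Pi,\delta_\theta)\le\frac1K\sum_jW_2^2(\Pi_j,\delta_\theta),\qquad
W_2(\overline\Pi,\delta_\theta)\le\Big|\frac1K\sum_j\mu_j-\theta\Big|+\frac1K\sum_j\sigma_j. \tag{2}
$$

### 3.2 Preliminaries: Subset Pseudo Posterior Distributions

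Let $S$ be a sample of size $n$ from $N$ units, with inclusion probabilities $\pi_i$ and weights $w_i=n/(N\pi_i)$. Partition $S$ uniformly at random into $S_1,\dots,S_K$, each of size $m=n/K$. Given densities $p_{\theta i}$ and a prior $\Pi$, the $j$th subset pseudo posterior is
$$
\Pi_j^\pi(d\theta)\propto\prod_{i\in S_j}p_{\theta i}(Y_i)^{\tilde w_{ji}}\,\Pi(d\theta),\qquad
\tilde w_{ji}=\frac{nw_i}{\sum_{l\in S_j}w_l}.
$$
The GWPP, $\overline\Pi^\pi$, is the barycenter of these laws. This is the procedure of Savitsky and Srivastava (2018), including their normalization of the weights. For $K=1$ it is the full sample pseudo posterior.

## 4 Contraction Rate of the Generalized Wasserstein Pseudo Posterior

### 4.1 Setup

The population values $Y_1,\dots,Y_N$ are independent, with densities $p_{\theta_0i}$ that may differ across units. All densities $p_{\theta i}$ are positive, and $\ell_i(\theta)=\log p_{\theta i}(Y_i)$. Let $\mathcal A$ be the sigma field generated by the population and any design variables.

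A design is a conditional law for $S$ given $\mathcal A$, with fixed size $n$. Its inclusion probabilities $\pi_i$ and $\pi_{il}$ may depend on all the responses. We write $E$ and $\Pr$ for the joint law of the population, the sample and the split.

### 4.2 Empirical Process Functionals

For an array $f=(f_i(Y_i))_{i\le N}$, define
$$
\mathbb P^\pi f=\frac1n\sum_{i\in S}w_if_i,\qquad
\mathbb P_j^\pi f=\frac1m\sum_{i\in S_j}w_if_i,\qquad
P_\theta f=\frac1N\sum_{i=1}^N\int f_i\,p_{\theta i}.
$$
The average squared Hellinger distance is $h_N^2(\theta,\theta_0)=N^{-1}\sum_i\int(\sqrt{p_{\theta i}}-\sqrt{p_{\theta_0i}})^2$.

### 4.3 Main Results

Fix $s\in(1,2]$ and put $q=6+d/(s-1)$. We place two conditions on the design and four on the model and prior.

**(A1)** (Bounded relative weights) $\max_iw_i\le\gamma$ almost surely, where $\gamma\ge1$.

**(A2)** (Bounded design effect) Almost surely, for every $a\in\mathbb R^N$,
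$$
\operatorname{var}(\mathbb P^\pi a\mid\mathcal A)\le\frac{\Lambda}{nN}\sum_{i=1}^Na_i^2 .
$$

**(A3)** (Compactness) $\Theta$ is compact and convex, has diameter at most $R_0$, and contains the ball of radius $r_0$ about $\theta_0$.

**(A4)** (Identifiability) $h_N^2(\theta,\theta_0)\ge C_L|\theta-\theta_0|^2$ on $\Theta$.

**(A5)** (Smoothness) There are $B_i=B_i(Y_i)\ge1$ with $\sup_\theta P_\theta B^{2q}\le C_B$ such that, on $\Theta$,
$$
|\nabla\ell_i(\theta)|\le B_i,\qquad|\nabla\ell_i(\theta)-\nabla\ell_i(\theta')|\le B_i|\theta-\theta'|^{s-1}.
$$

**(A6)** (Prior thickness) $\Pi$ has a Lebesgue density between $1/C_\pi$ and $C_\pi$ on $\Theta$.

Conditions (A1) and (A2) are weaker than the design conditions of Savitsky and Srivastava (2018). They bound $1/\pi_i$, whereas (A1) allows $n/N\to0$. Given (A1), condition (A2) holds with $\Lambda=\gamma+c_3$ whenever
$$
\max_i\sum_{l\ne i}\Big|\frac{\pi_{il}}{\pi_i\pi_l}-1\Big|\le c_3\frac Nn .
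$$
This covers asymptotic independence, under which each summand is $O(1/N)$, and arbitrary dependence within clusters of bounded size. If asymptotic independence is assumed only within each of a fixed number of subpopulations, (A2) follows by the Cauchy–Schwarz inequality.

On the model side, we ask for a convex $\Theta$ and a two-sided bound on the prior, and (A5) replaces their entropy condition. Theorem 4.3 shows that the entropy condition alone is not sufficient.

Put $\alpha=2s/\{d(2-s)\}$ and
$$
\epsilon_n^2=\frac1n\sum_{k=1}^nk^{-\alpha},\qquad
\epsilon_{n,m}^2=\frac1n\sum_{k=1}^n\min\left(k^{-\alpha},mk^{-2\alpha}\right).
$$
For $s=2$ we set $\alpha=\infty$ and $\epsilon_n^2=\epsilon_{n,m}^2=1/n$. Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $d$, $s$ and the constants in (A1)–(A6).

**Theorem 4.1.** *Under (A1)–(A6), for every $j$,*
$$
E\,W_2^2(\Pi_j^\pi,\delta_{\theta_0})\le C\left(m^{-1}+\epsilon_n^2\right).
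$$

For $\alpha>1$ this bound is $C/m$. The bound in Theorem 4.1 of Savitsky and Srivastava (2018) has order at least $\epsilon^2+1/(m\epsilon^2)$, which is never below $m^{-1/2}$. Our main result shows how much the barycenter gains over one subset.

**Theorem 4.2.** *Under (A1)–(A6), for all $n\le N$ and every divisor $K$ of $n$,*
$$
E\,W_2^2(\overline\Pi^\pi,\delta_{\theta_0})\le C\left(\epsilon_{n,m}^2+m^{-s}\right).
$$

Splitting the sum at $k=m^{1/\alpha}$ gives the following orders.

| Regime | Order of $\epsilon_{n,m}^2$ |
|---|---|
| $\alpha>1$ | $1/n$ |
| $\alpha=1$ | $\log(2m)/n$ |
| $\alpha<1$, $m\ge n^\alpha$ | $n^{-\alpha}$ |
| $1/2<\alpha<1$, $m<n^\alpha$ | $m^{1/\alpha-1}/n$ |
| $\alpha=1/2$, $m<n^\alpha$ | $(m/n)\log(2n/m^2)$ |
| $\alpha<1/2$, $m<n^\alpha$ | $mn^{-2\alpha}$ |

Every row, including the logarithms, is sharp.

**Theorem 4.3.** *For every $d\ge1$ and $s\in(1,2]$, the constants in (A1)–(A6) can be chosen so that the following holds when $n$ is a power of two and $N=2n$.*

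*(i) For every divisor $K$ of $n$, there are an i.i.d. model, a true parameter, a prior and a design that satisfy (A1)–(A6) and give*
$$
E\,W_2^2(\overline\Pi^\pi,\delta_{\theta_0})\ge c\left(\epsilon_{n,m}^2+m^{-s}\right).
$$
*The design has the first- and second-order inclusion probabilities of simple random sampling.*

*(ii) If $\alpha<1$, there are such a model, parameter and prior, not depending on $n$, for which design (1) with $K=1$ gives $\Pr\{W_2(\overline\Pi^\pi,\delta_{\theta_0})\ge cn^{-\alpha/2}\}\ge c$ for all large $n$.*

The example in (ii) also satisfies the conditions of Savitsky and Srivastava (2018), as we check at the end of Appendix C. The rate $m^{-1/2}\log m$ in their main theorem therefore fails, in every dimension $d\ge3$, unless a further condition is imposed.

## 5 Applications

### 5.1 Model for Employment Counts

Savitsky and Srivastava (2018) model employment counts by a negative binomial regression with a log link. Suppose the numbers of months and industries are fixed, the predictors are bounded, and the size parameters are bounded away from zero. Suppose also that (A1)–(A4) and (A6) hold.

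The first two derivatives of $\ell_i$ are then bounded by a multiple of one plus the total count of unit $i$, so (A5) holds with $s=2$. Theorem 4.2 gives
$$
E\,W_2^2(\overline\Pi^\pi,\delta_{\theta_0})\lesssim\frac1n+\frac{K^2}{n^2}.
$$
The full sample rate is thus retained with as many as order $\sqrt n$ subsets.

### 5.2 Choice of the Number of Subsets

The inequality $\alpha>1$ is equivalent to $s>2d/(d+2)$. By Theorems 4.2 and 4.3, the worst-case risk is $O(1/n)$ exactly when this holds and $K=O(n^{1-1/s})$.

When $\alpha<1$, the full sample pseudo posterior has worst-case risk of order $n^{-\alpha}$. Put $\beta=1+(s-1)\max(\alpha,1/2)$, so that $\beta<s$. Subsets of size $m\asymp n^{\alpha/\beta}$ reduce the risk to order $n^{-\alpha s/\beta}$, and no other size does better, apart from a logarithmic factor when $\alpha=1/2$. For $d=8$ and $s=3/2$, splitting improves $n^{-3/4}$ to $n^{-9/11}$.

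## 6 Concluding Remarks

The number of subsets balances a bias of order $m^{-s/2}$ against a design error that the split smooths out. Our lower bounds concern the GWPP, and other estimators may do better when $\alpha\le1$. Nondifferentiable likelihoods, stratified splits and the coverage of credible sets are not treated here.

## A Proof of Theorem 4.1

Translate so that $\theta_0=0$. Conditioning on $\mathcal A$ and using (A2) gives, for any fixed array $f$,
$$
E|(\mathbb P^\pi-P_0)f|^2\le(\Lambda+1)\,n^{-1}P_0|f|^2. \tag{3}
$$
Let $g_i=\nabla\ell_i(0)$ and $R_i(u)=\ell_i(u)-\ell_i(0)-g_i^\top u$. Define
$$
H=P_0gg^\top,\quad G=\mathbb P^\pi g,\quad G_1=\mathbb P_1^\pi g,\quad\bar w=\mathbb P^\pi1,\quad\bar w_1=\mathbb P_1^\pi1,
$$
$$
M(u)=P_0R(u),\qquad V(u)=(\mathbb P^\pi-P_0)R(u),\qquad D(u)=(\mathbb P_1^\pi-\mathbb P^\pi)R(u).
$$
Then $\Pi_1^\pi(du)\propto\exp\{nL(u)/\bar w_1\}\Pi(du)$, where $\bar w_1\le\gamma$ and
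$$
L(u)=M(u)+V(u)+G_1^\top u+D(u).
$$
With $c_0$ from Lemma D.1, we measure the distortion near $x\in\Theta$ by
$$
T(x)^2=\sup_{u\in\Theta}\left\{|V(u)-V(x)|-c_0|u-x|^2\right\},\qquad
T_m(x)^2=\min\left\{T(x)^2,\,mT(x)^4\right\}.
$$

Let $\mathcal E$ be the event that $\mathbb P^\pi B^q\le P_0B^q+1$ and $\mathbb P^\pi gg^\top\succeq H/2$. By (3) and Lemma D.1, $\Pr(\mathcal E^c)\lesssim1/n$. Since $\Theta$ is bounded, $\mathcal E^c$ contributes $O(1/n)$ to every risk. On $\mathcal E$, condition (A1) gives $n^{-1}\sum_{i\in S}(w_iB_i)^q\le C$.

Write $E_*$ and $\|\cdot\|_r$ for the expectation and the $L_r$ norm conditional on the population and the sample. Let
$$
\zeta=\sup_u|G_1+\nabla D(u)|=\sup_u|G+(\mathbb P_1^\pi-\mathbb P^\pi)\nabla\ell(u)| .
$$
On $\mathcal E$, Lemma D.4(ii) gives $E_*\zeta^2\lesssim|G|^2+1/m$. Lemma D.1 with $z=0$ shows that $L$ satisfies the hypothesis of Lemma D.3 with $x=0$ and $b=\zeta+T(0)+n^{-1/2}$. Hence, on $\mathcal E$,
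$$
E_*W_2^2(\Pi_1^\pi,\delta_0)\lesssim|G|^2+T(0)^2+m^{-1}. \tag{4}
$$
Take expectations, using (3) and Lemma D.2. The subsets are exchangeable, so the result holds for every $j$. ∎

## B Proof of Theorem 4.2

The claim is trivial for bounded $m$. For $K=1$ it follows from Theorem 4.1, because $\epsilon_n\asymp\epsilon_{n,n}$. Assume therefore that $K\ge2$ and that $m$ exceeds a large constant.

**Step 1: reduction to conditional means.** Let $\mathcal E_1$ be the part of $\mathcal E$ on which $|G|$, $|\bar w-1|$ and $T(0)$ are all at most $m^{-1/2}$. On $\mathcal E\setminus\mathcal E_1$, the right side of (4) is at most $C\{|G|^2+|\bar w-1|^2+T_m(0)^2\}$. By (2), (3) and Lemma D.2, this event contributes $O(\epsilon_{n,m}^2)$ to the risk.

On $\mathcal E_1$, (4) gives $E_*(|\mu_1|^2+\sigma_1^2)\lesssim1/m$. The second inequality of (2) and Lemma D.4(i) then give
$$
E_*W_2^2(\overline\Pi^\pi,\delta_0)\lesssim|E_*\mu_1|^2+(E_*\sigma_1)^2+n^{-1}. \tag{5}
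$$

**Step 2: a Gaussian score.** For $z\in\mathbb R^d$ and a Lipschitz function $\psi$ on $\Theta$, define the probability measure
$$
\nu_{z,\psi}(du)\propto\exp\left[n\{M(u)+V(u)+z^\top u+\psi(u)\}\right]\Pi(du).
$$
Define also
$$
F(z)=\frac1n\log\Big[n^{d/2}\!\int e^{n\{M(u)+V(u)+z^\top u\}}\Pi(du)\Big],\qquad
\Psi(z,\lambda)=\sup_{\operatorname{Lip}(\psi)\le\lambda}W_2(\nu_{z,\psi},\delta_{\nabla F(z)}).
$$
The function $F$ is smooth and convex, and $\nabla F(z)$ is the mean of $\nu_{z,0}$. The function $\Psi$ is nondecreasing in $\lambda$. A change in $z$ can be absorbed into $\psi$, so
$$
|\nabla F(z')-\nabla F(z)|\le\Psi(z,|z'-z|),\qquad\Psi(z',\lambda)\le2\Psi(z,\lambda+|z'-z|). \tag{6}
$$

Let $\Sigma=n^{-1}\sum_{i\in S}(w_ig_i-G)(w_ig_i-G)^\top$, and let $Z\sim N(G,\Sigma/m)$ under $E_*$. Take the nonrandom map $a(z)$ from Lemma D.1 and the nonrandom Gaussian law $\mathcal N$ from Lemma D.7. Put
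$$
\overline T^2=\int T(a(z))^2\,\mathcal N(dz),\qquad\rho=m^{-s/2}+n^{-1/2}+(\overline T/\sqrt n)^{1/2}.
$$
Lemmas D.6 and D.7, combined with (6), give on $\mathcal E_1$
$$
E_*W_2(\Pi_1^\pi,\delta_{\nabla F(G_1)})\lesssim\rho,\qquad|E_*\nabla F(G_1)-E_*\nabla F(Z)|\lesssim\rho .
$$
Since $W_2^2(\Pi_1^\pi,\delta_y)=|\mu_1-y|^2+\sigma_1^2$, it follows that
$$
E_*\sigma_1+|E_*\mu_1-E_*\nabla F(Z)|\lesssim\rho. \tag{7}
$$

**Step 3: integration by parts.** Let $\widetilde F(z)=F(z)-z^\top H^{-1}z/2$. Gaussian integration by parts gives
$$
E_*\nabla F(Z)=H^{-1}G+E_*\left\{m\Sigma^{-1}(Z-G)\widetilde F(Z)\right\}.
$$
By the Cauchy–Schwarz inequality, the squared norm of the last term is at most $CmE_*\widetilde F(Z)^2$. Apply Lemma D.5(iii), the density bound in Lemma D.7, and the inequality $m\min(T^4,m^{-2})\le T_m^2$. On $\mathcal E_1$ this yields
$$
|E_*\nabla F(Z)|^2\lesssim|G|^2+\frac1n+\int\left\{mV(a(z))^2+m|z|^{2+2s}+T_m(a(z))^2\right\}\mathcal N(dz).
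$$
By (3), $E\,V(a(z))^2\lesssim|z|^{2s}/n$. Fubini's theorem and Lemma D.2 now give
$$
E\left\{1_{\mathcal E_1}|E_*\nabla F(Z)|^2\right\}\lesssim\epsilon_{n,m}^2+m^{-s},\qquad
E(1_{\mathcal E_1}\rho^2)\lesssim m^{-s}+\epsilon_n/\sqrt n. \tag{8}
$$

**Step 4: the remainder.** By (5), (7) and (8), it remains to show that $\epsilon_n/\sqrt n\lesssim\epsilon_{n,m}^2+m^{-2}$. This is immediate for $\alpha>1$. For $\alpha=1$, use the second term when $m\le n^{1/4}$ and the first otherwise.

For $\alpha<1$, the left side has order $n^{-(1+\alpha)/2}$. This is at most $m^{-2}$ when $m\le n^{(1+\alpha)/4}$. For larger $m$ we have $m^{1/\alpha-1}\ge n^{(1-\alpha)/2}$, so
$$
\epsilon_{n,m}^2\gtrsim\min\left(n^{-\alpha},m^{1/\alpha-1}/n\right)\ge n^{-(1+\alpha)/2}.\qquad∎
$$

## C Proof of Theorem 4.3

We use three models. In each, $w_i=1$ and (A2) holds with $\Lambda=1$. Let $\mathcal R$ be the largest risk among the examples below. In this appendix, $\mu$ is the first coordinate of the mean of $\Pi_1^\pi$, and $Z$ is the average over $S_1$ of the Gaussian observations $X_i$.

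**Step 1: the terms $m^{-s}$ and $n^{-1}$.** Use simple random sampling. Let $X_i\sim N(\vartheta,I_d)$, with a uniform prior for $\vartheta$ on $[-1,1]^d$. Parametrize each coordinate by $\theta_r=\vartheta_r+|\vartheta_r|^s/4$. This map has an $(s-1)$-Hölder derivative with values in $[1/2,3/2]$, so (A3)–(A6) hold.

At $\theta_0=0$, symmetry gives $E\mu=\frac14E\int|\vartheta_1|^s\,d\Pi_1^\pi$. The event $Z_1\ge m^{-1/2}$ has constant probability. On it, the posterior density of $\vartheta_1$ increases on $[-1,m^{-1/2}]$, so the set $|\vartheta_1|<m^{-1/2}/3$ has mass at most $1/2$. Hence $\mathcal R\ge(E\mu)^2\gtrsim m^{-s}$.

The mean of the GWPP is a randomized estimator based on $n$ i.i.d. observations. Le Cam's two-point bound at $\vartheta=0$ and $\vartheta=(n^{-1/2}/2,0,\dots,0)$ gives $\mathcal R\gtrsim1/n$.

This proves (i) when $\alpha>1$ or $m$ is bounded. From now on, $\alpha\le1$, so that $s<2$, and $m$ is large.

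**Step 2: a model aligned with design (1).** Put $\eta=1/(10\sqrt d)$ and fix $\Delta\in\{\eta,2\}$. For $l\ge1$, let
$$
\mathcal K_l=\{2^{dl},\dots,2^{dl+1}-1\},\qquad t_l=2^{-dl\alpha/2},\qquad b_l=2^{-l}t_l .
$$
Then $b_l^s=t_l^2$ and $t_{l+1}\le t_l/2$.

Tile the half-space $\{u_1\ge\Delta t_l\}$ by cubes of side $\eta t_l$. Divide each cube into $2^{dl}$ subcubes of side $\eta b_l$, and index these by $\mathcal K_l$. Fix a smooth bump with values in $[0,1]$ that is supported inside the unit cube and equals 1 at its center. For $k\in\mathcal K_l$, let $\varphi_k$ be $t_l^2$ times the sum of rescaled copies of this bump over all subcubes with index $k$. Set $\varphi_k=0$ for all other $k$, and put $\Gamma(u,\omega)=\sum_k\varphi_k(u)\chi_k(\omega)$.

At any point, at most one bump of each level is nonzero. On $\Theta=[-\Delta/2,\Delta/2]^d$ we therefore have
$$
|\Gamma(u,\omega)|\le\sum_{l:\,\Delta t_l\le u_1}t_l^2\le\tfrac43(u_1^+/\Delta)^2\le\tfrac13 .
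$$
For the same reason, $\nabla\Gamma$ is bounded and, since $1<s<2$,
$$
|\nabla\Gamma(u,\omega)-\nabla\Gamma(v,\omega)|\lesssim\sum_l\min\left(b_l^{s-1},b_l^{s-2}|u-v|\right)\lesssim|u-v|^{s-1}.
$$

Let $Y=(X,\omega)$ have independent components, where $X\sim N(\theta,I_d)$ and $\omega$ has density $1+\Gamma(\theta,\cdot)$ with respect to the law of independent uniform signs. Take the uniform prior, $\theta_0=0$, and design (1). Condition (A5) holds with $B=C(1+|X|)$. Condition (A4) follows from the Gaussian marginal.

Write $E_k$ for expectation given $k$ and $\tau=1$. Multiplying all the $\omega_i$ and $\xi_i$ coordinatewise by a common sign sequence preserves their joint law. Hence $E\{\chi_k(\xi_i)\chi_{k'}(\omega_i)\}=0$ for $k'\ne k$. A unit is chosen to keep its label with probability $1-(1-1/N)^N\ge1-1/e$. For $k'=k$, the expectation is therefore a number $c_k\ge1-2/e>1/4$. It follows that
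$$
E_k\frac1m\sum_{i\in S_1}\chi_{k'}(\omega_i)=E\frac1N\sum_{i=1}^N\{1+\chi_k(\xi_i)\}\chi_{k'}(\omega_i)=c_k1\{k'=k\}.
$$

Let $\Phi(u)=m^{-1}\sum_{i\in S_1}\log\{1+\Gamma(u,\omega_i)\}$. For $|x|\le1/3$ we have $|\log(1+x)|\le3|x|/2$ and $\log(1+x)\ge x-x^2$. Thus
$$
|\Phi(u)|\le2(u_1^+/\Delta)^2,\qquad E_k\Phi(u)\ge\varphi_k(u)/4-2(u_1^+/\Delta)^4. \tag{9}
$$
Under $E_k$, the vector $Z\sim N(0,I_d/m)$ is independent of $\Phi$. The subset pseudo posterior is
$$
\Pi_1^\pi(du)=\exp\left[n\{-|u-Z|^2/2+\Phi(u)-U(Z)\}\right]\Pi(du),
$$
where $U(z)=n^{-1}\log\int\exp[n\{-|u-z|^2/2+\Phi(u)\}]\Pi(du)$. Restricting this integral to a ball of radius $1/n$ gives, for every $v\in\Theta$,
$$
U(z)\ge-|v-z|^2/2+\Phi(v)-C(1+|z|)\,n^{-1}\log n. \tag{10}
$$
Finally, Jensen's inequality and the exchangeability of the subsets give
$$
\mathcal R\ge\frac1{2N}\sum_{k<N}(E_k\mu)^2. \tag{11}
$$

We use only levels with $2^{dl}\le n$. For these, $\mathcal K_l\subset\{1,\dots,N-1\}$ and $t_l^2\ge n^{-\alpha}$.

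**Step 3: coarse levels.** Take $\Delta=\eta$ and $k\in\mathcal K_l$. Suppose $t=t_l$ satisfies
$$
C'\left(m^{-1}+n^{-1}\log n\right)\le t^2\le c',
$$
where $C'$ is large and $c'$ is small. The cube containing $(\eta t,0,\dots,0)$ contains a point $v\in\Theta$ with $\varphi_k(v)=t^2$, $v_1\le2\eta t$ and $|v|\le t/5$.

By (9), $|\Phi(v)|\le8t^2$ and $E_k\Phi(v)\ge t^2/5$. Hence $\Phi(v)\ge t^2/10$ with conditional probability at least $1/80$. Independently, $|Z|\le t/20$ with probability at least $1/2$. When both occur, (10) gives $U(Z)\ge t^2/20$. Since $\Phi\le t^2/50$ on $\{u_1\le\eta t/10\}$, we obtain
$$
\Pi_1^\pi(u_1\le\eta t/10)\le e^{-3nt^2/100}\le\tfrac12\quad\text{with conditional probability at least }\tfrac1{160}. \tag{12}
$$

The function $\Phi$ vanishes on $\{u_1\le0\}$. Conditionally on that set, $u_1$ has a truncated $N(Z_1,1/n)$ law, so $\int u_1^-\,d\Pi_1^\pi\lesssim|Z_1|+n^{-1/2}$. Therefore $E_k\mu\ge ct-Cm^{-1/2}\gtrsim t$. Summing (11) over the admissible levels gives
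$$
\mathcal R\gtrsim\frac{\log m}n\quad(\alpha=1),\qquad
\mathcal R\gtrsim\frac1n\min\left(n,m^{1/\alpha}\right)^{1-\alpha}\quad(\alpha<1). \tag{13}
$$
This completes (i) for $\alpha=1$.

For $\alpha<1$ and $K=1$, the largest level with $2^{dl}\le n$ is admissible. The design chooses $k\in\mathcal K_l$ and $\tau=1$ with probability at least $2^{-d-2}$. Thus (12) proves (ii).

**Step 4: fine levels.** Let $\alpha<1$, $\Delta=2$ and $k\in\mathcal K_l$, with $t=t_l\le m^{-1/2}$. Now $\Phi(u)\le(u_1^+)^2/2$, so $U(z)\le0$ whenever $z_1\le0$. Since $\mu=Z_1+\partial_1U(Z)$, integration by parts gives
$$
E_k\mu=mE_k\{Z_1U(Z)\}\ge mE_k\{Z_1^+U(Z)\}.
$$

We apply (10) with the following choices of $v$. If $z_1\ge2t$ and $|z|\le1/2$, take a point with $\varphi_k(v)=t^2$ and $|v-z|\le t/10$. For other $z\in\Theta$, take $v=z$. For $z\notin\Theta$, take $v=0$. By (9),
$$
E_kU(z)\ge\tfrac15t^2\,1\{z_1\ge2t,\ |z|\le\tfrac12\}-C|z|^4-Cn^{-1}\log n .
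$$
Because $t^2\ge n^{-\alpha}$, the last term can be absorbed, and $E_k\mu\ge c\sqrt m\,t^2-Cm^{-3/2}$. Then (11) gives
$$
\mathcal R+m^{-3}\gtrsim\frac1n\sum_{l:\ m^{1/\alpha}\le2^{dl}\le n}2^{dl}\,mt_l^4 .
$$
Step 1 shows that $m^{-3}\lesssim\mathcal R$. The last display controls the terms of $\epsilon_{n,m}^2$ with $k>2^dm^{1/\alpha}$, and (13) controls the others. This proves (i). ∎

*The earlier conditions.* In the example for (ii), $1/\pi_i=2$ and $\pi_{il}/(\pi_i\pi_l)-1=-1/(N-1)$. The space is compact, and Euclidean distance is convex and comparable to Hellinger distance. The root densities are Lipschitz in $\theta$ with a square-integrable envelope, so a Hellinger ball of radius $r$ has $u$-bracketing entropy $O\{\log(2+r/u)\}$. The entropy integral condition of Savitsky and Srivastava (2018), read as usual for radii at least the claimed rate $\epsilon_N=N^{-1/2}\log N$, therefore holds. Finally, $P_0\exp\{\log_+(p_0/p_\theta)\}-1\lesssim|\theta|$. The set in their thickness condition thus has prior mass at least $c\epsilon_N^{2d}$, which exceeds $e^{-N\epsilon_N^2}$ for large $N$.

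## D Enabling Lemmas

We assume (A1)–(A6) and use the notation of Appendices A and B.

**Lemma D.1** (Population criterion). *We have $P_0g=0$ and $cI\preceq H\preceq CI$. There are $c_0,c_1>0$ such that $a=a(z)=H^{-1}z\,1\{|z|\le c_1\}$ lies in $\Theta$ and, for all $z\in\mathbb R^d$ and $u\in\Theta$,*
$$
-C|u-a|^2-C|z|^{2s}\le M(u)-M(a)+z^\top(u-a)\le-2c_0|u-a|^2+C|z|^{2s},
$$
$$
|M(a)+z^\top a-z^\top H^{-1}z/2|\le C|z|^{1+s}.
$$

*Proof.* Let $u_t=u+t(v-u)$. For $|f|\le B^2$, Fubini's theorem gives
$$
(P_v-P_u)f=\int_0^1P_{u_t}\{f\,\nabla\ell(u_t)^\top\}(v-u)\,dt,
$$
and in particular $|(P_v-P_u)f|\lesssim|v-u|$. Hence $u\mapsto P_u\nabla\ell(u)$ is continuous, and the choice $f=1$ shows that it vanishes. Consequently,
$$
\nabla M(u)=(P_0-P_u)\nabla\ell(u)=-\int_0^1P_{tu}\{\nabla\ell(u)\nabla\ell(tu)^\top\}u\,dt=-Hu+O(|u|^s).
$$
The quantity $-M(u)$ is an average Kullback–Leibler divergence, so $M(u)\le-C_L|u|^2$ by (A4). This gives $H\succeq2C_LI$, and (A5) gives $H\preceq CI$.

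Let $|z|\le c_1$ and $t=|u-a|$. The middle expression in the first claim equals
$$
-\tfrac12(u-a)^\top H(u-a)+O(|z|^st+t^{1+s}).
$$
This proves the lower bound. It also proves the upper bound when $t$ is below a small constant $c'$. For $t>c'$, the expression is at most $-C_Lt^2/2+C|z|$, which suffices if $c_1$ is small. The second claim follows from the expansion of $\nabla M$.

For $|z|>c_1$ we have $a=0$, and both claims follow from $-C|u|^2\le M(u)\le-C_L|u|^2$ and the boundedness of $\Theta$. ∎

**Lemma D.2** (Distortion by the design). *For each fixed $x\in\Theta$,*
$$
E\{1_{\mathcal E}T(x)^2\}\lesssim\epsilon_n^2,\qquad E\{1_{\mathcal E}T_m(x)^2\}\lesssim\epsilon_{n,m}^2 .
$$

*Proof.* Let $V_y(u)=V(y)+\nabla V(y)^\top(u-y)$. Call $t\in2^{\mathbb Z}$ *bad* if
$$
\sup_{|u-x|\le t}|V(u)-V_x(u)|>c_0t^2/8 .
$$
Let $T_0$ be the largest bad value, or zero if there is none. On $\mathcal E$ we have $T_0\le C$. Using the first dyadic value above $\max(|u-x|,T_0)$ gives $|V(u)-V_x(u)|\le c_0(|u-x|^2+T_0^2)/2$. Hence $T(x)\lesssim T_0+|\nabla V(x)|$. By (3), $E|\nabla V(x)|^2\lesssim1/n$, so it suffices to prove the bounds for $T_0$.

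Fix $t\le C$. For $k\ge1$, take a maximal $t2^{-k}$-separated subset of $\{u\in\Theta:|u-x|\le t\}$, and let $u_k$ be a point of it nearest to $u$. Put $u_0=x$. Then
$$
V_{u_k}(u)-V_{u_{k-1}}(u)=\{V(u_k)-V_{u_{k-1}}(u_k)\}+\{\nabla V(u_k)-\nabla V(u_{k-1})\}^\top(u-u_k).
$$
There are $O(2^{kd})$ possible pairs $(u_k,u_{k-1})$. Bounding a maximum of squares by their sum, and using (3) and (A5), we obtain
$$
E\sup_u|V_{u_k}(u)-V_{u_{k-1}}(u)|^2\lesssim n^{-1}2^{kd}(t2^{-k})^{2s}.
$$

On $\mathcal E$, $|V(u)-V_{u_k}(u)|\le C(t2^{-k})^s$. This is at most $c_0t^2/16$ at a level $k_*$ with $2^{k_*}\lesssim t^{1-2/s}$. The inequalities of Minkowski and Chebyshev now give
$$
\Pr(\mathcal E,\ t\text{ is bad})\lesssim\frac{t^{2s-4}}n\Big(\sum_{k=1}^{k_*}2^{k(d/2-s)}\Big)^2 .
$$
If $s<d/2$, the right side is $O(t^{-2/\alpha}/n)$. If $s\ge d/2$, which implies $\alpha>1$, it is $O\{t^{2s-4}(1+|\log t|)^2/n\}$. When $\alpha>1$, multiplying by $t^2$ and summing over dyadic $t\le C$ gives $E(1_{\mathcal E}T_0^2)\lesssim1/n$.

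When $\alpha\le1$, we have $\Pr(1_{\mathcal E}T_0\ge t)\lesssim t^{-2/\alpha}/n$ and $1_{\mathcal E}T_0\le C$. So $1_{\mathcal E}T_0$ is stochastically dominated by $Ck^{-\alpha/2}$, with $k$ uniform on $\{1,\dots,n\}$. Both bounds follow. ∎

**Lemma D.3** (Concentration). *Let $x\in\Theta$, $b\ge n^{-1/2}$ and $n'\ge n/\gamma$. Suppose that, on $\Theta$,*
$$
-C(|u-x|^2+b^2)\le h(u)-h(x)\le-c|u-x|^2+Cb^2,
$$
*and let $\nu(du)\propto e^{n'h(u)}\Pi(du)$. Then, for $r\ge C'b$,*
$$
\nu(|u-x|>r)\le C'e^{-c'nr^2},\qquad\int_{|u-x|>r}|u-x|^2\,d\nu\lesssim\frac1n .
$$
*Moreover, $W_2(\nu,\delta_x)\lesssim b$ and $|n^{-1}\log(n^{d/2}\int e^{nh}d\Pi)-h(x)|\lesssim b^2$.*

*Proof.* By (A3) and (A6), the ball of radius $(n')^{-1/2}$ about $x$ has prior mass at least $c(n')^{-d/2}$. Hence
$$
\int e^{n'\{h-h(x)\}}d\Pi\ge c(n')^{-d/2}e^{-Cn'b^2}.
$$
For any $r\ge0$, the same integral over $|u-x|>r$ is at most $C(n')^{-d/2}e^{Cn'b^2-cn'r^2/2}$. The ratio gives the tail bound, and integrating that bound gives the moment bounds. The last claim is the case $r=0$, $n'=n$. ∎

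**Lemma D.4** (Random subsets).

*(i) For any function $f$ of an $m$-subset, $\operatorname{var}_*\{K^{-1}\sum_jf(S_j)\}\le2K^{-1}\operatorname{var}_*f(S_1)$.*

*(ii) Let $A$ be a simple random sample from $S$ of a fixed size at most $m$. Put*
$$
X_A(u)=m^{-1/2}\sum_{i\in A}\{w_i\nabla\ell_i(u)-\mathbb P^\pi\nabla\ell(u)\},
$$
$$
\Xi_A=1+\Big|m^{-1/2}\sum_{i\in A}(w_i-\bar w)\Big|+\sup_u|X_A(u)|+\sup_u\frac{m^{(s-1)/2}|X_A(u)-X_A(0)|}{(1+\sqrt m|u|)^2}.
$$
*On $\mathcal E$, $\|\Xi_A\|_q\le C$.*

*Proof.* (i) Let $K\ge2$. The map $f\mapsto E_*\{f(S_2)\mid S_1\}$ is the normalized adjacency operator of a Kneser graph. On the orthogonal complement of the constants, its eigenvalues are $(-1)^i\binom{n-m-i}{m-i}/\binom{n-m}m$ for $1\le i\le m$ (Lovász, 1979). Their absolute values are at most $m/(n-m)=1/(K-1)$. This bounds every pairwise correlation, and the claim follows.

(ii) A convex function of a sum has no larger expectation under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). The Marcinkiewicz–Zygmund inequality therefore bounds the $L_q$ norms of the weight term and of $X_A(0)$. It also gives $\|X_A(u)-X_A(v)\|_q\lesssim|u-v|^{s-1}$. Since $d/q<s-1$, chaining over $r2^{-k}$-nets yields
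$$
\Big\|\sup_{|u|\le r}|X_A(u)-X_A(0)|\Big\|_q\lesssim\sum_{k\ge0}2^{kd/q}(r2^{-k})^{s-1}\lesssim r^{s-1}.
$$
Take $r=R_0$ for the first supremum. For the second, take $r=2^lm^{-1/2}$ and sum $2^{l(s-1)-2l}$ over $l\ge0$. ∎

**Lemma D.5** (Stability of the tilted laws). *On $\mathcal E_1$, with $a=a(z)$:*

*(i) $|F(z)|\lesssim|z|^2+1/m$ and $|\nabla F(z)|+\Psi(z,\lambda)\lesssim|z|+\lambda+m^{-1/2}$.*

*(ii) $\Psi(z,\lambda)\lesssim T(a)+|z|^s+\lambda+n^{-1/2}$.*

*(iii) $|\widetilde F(z)|\lesssim|V(a)|+|z|^{1+s}+1/n+(1+m|z|^2)\min\{T(a)^2,1/m\}$.*

*(iv) If $\lambda\ge n^{-1/2}$ and $Z'\sim N(z,\Sigma'/m)$ with $cI\preceq\Sigma'\preceq CI$, then $E_*\Psi(Z',\lambda)\lesssim\lambda(1+m|z|^2)$.*

*Proof.* Let $h(u)=M(u)+V(u)+z^\top u+\psi(u)$, with $\operatorname{Lip}(\psi)\le\lambda$. By Lemma D.1, Lemma D.3 applies to $h$ at $x=0$ with $b=|z|+\lambda+m^{-1/2}$. It also applies at $x=a$ with $b=T(a)+|z|^s+\lambda+n^{-1/2}$. These two applications give (i) and (ii).

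For $|z|\le1$, the second application with $\psi=0$ gives
$$
|\widetilde F(z)|\lesssim|V(a)|+|z|^{1+s}+1/n+T(a)^2 .
$$
For $|z|>1$, this bound follows from (i). Taking the smaller of it and the bound $C(|z|^2+1/m)$ proves (iii).

Part (iv) follows from (i) when $\lambda>m^{-1/2}$, so let $\lambda\le m^{-1/2}$. Put $t=2\sqrt d\,\lambda$. With $\mathbf e_r$ the coordinate vectors, define
$$
Q(y)=\sum_{r=1}^d\{F(y+t\mathbf e_r)+F(y-t\mathbf e_r)-2F(y)\}.
$$
Fix $y$, and write $\nu=\nu_{y,0}$, $\mu=\nabla F(y)$ and $\xi(u)=n\lambda|u-\mu|$. The $2d$ numbers
$$
\log\int e^{\pm nt\,\mathbf e_r^\top(u-\mu)}\,d\nu=n\{F(y\pm t\mathbf e_r)-F(y)\mp t\,\mathbf e_r^\top\mu\}
$$
are nonnegative and sum to $nQ(y)$. Hence $\int e^{2\xi}d\nu\le2de^{nQ(y)}$. Since $n|\psi(u)-\psi(\mu)|\le\xi(u)$,
$$
\int e^\xi\,d\nu_{y,\psi}\le\frac{\int e^{2\xi}d\nu}{\int e^{-\xi}d\nu}\le\int e^{2\xi}d\nu\int e^\xi d\nu\le\left(2de^{nQ(y)}\right)^2 .
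$$
This exponential moment gives $(\int\xi^2d\nu_{y,\psi})^{1/2}\lesssim1+nQ(y)$. As $n\lambda^2\ge1$, we conclude that
$$
\Psi(y,\lambda)\lesssim\lambda+Q(y)/\lambda .
$$

Finally, let $\overline F(y)=E_*F(Z'-z+y)$. Differentiating the Gaussian density twice and using (i) gives $\|\nabla^2\overline F(y)\|\lesssim1+m|y|^2$. The quantity $E_*Q(Z')$ is a sum of second differences of $\overline F$ at $z$, with step $t\lesssim m^{-1/2}$. It is therefore $O\{\lambda^2(1+m|z|^2)\}$. ∎

The bound in (iv) does not involve $T$. To use it, we need a Lipschitz constant that is independent of part of the score. We therefore split $S_1$ at random into sets $A$ and $A'$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$.

**Lemma D.6** (Localization). *Let $\lambda_A=C_2m^{-s/2}\Xi_A^3$, with $C_2$ a large constant, and define $\lambda_{A'}$ likewise. On $\mathcal E_1$, both have $L_2$ norm $O(m^{-s/2})$, and*
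$$
E_*W_2(\Pi_1^\pi,\delta_{\nabla F(G_1)})\lesssim E_*\Psi(G_1,\lambda_A)+E_*\Psi(G_1,\lambda_{A'})+n^{-1/2}+m^{-1}.
$$

*Proof.* The norm bounds follow from Lemma D.4(ii), since $q\ge6$. Let $\Xi=\max(\Xi_A,\Xi_{A'})$. Both $\zeta$ and $|\bar w_1-1|$ are at most $3\Xi m^{-1/2}$. The event $|\bar w_1-1|>1/2$ thus has conditional probability $O(1/m)$, and we work on its complement.

We have $\Pi_1^\pi=\nu_{G_1,\psi_0}$, where $\psi_0=D+(1/\bar w_1-1)L$. Its ingredients satisfy
$$
\nabla D(u)=m^{-1/2}\{X_A(u)-X_A(0)+X_{A'}(u)-X_{A'}(0)\},
$$
$$
|\nabla L(u)|\le\zeta+C|u|^{s-1},\qquad|1/\bar w_1-1|\le\min(1,6\Xi m^{-1/2}).
$$
Hence $|\nabla\psi_0|\lesssim\Xi m^{-1/2}$ on $\Theta$. Put $r=C_1\Xi m^{-1/2}$ and $\Theta_r=\{u\in\Theta:|u|\le r\}$. If $C_2$ is large relative to $C_1$, the same bounds give $|\nabla\psi_0|\le\max(\lambda_A,\lambda_{A'})$ on $\Theta_r$.

Let $\psi$ be the composition of $\psi_0$ with the projection onto the convex set $\Theta_r$. Its Lipschitz constant obeys both gradient bounds. Lemma D.3 applies at $x=0$ to $\nu_{G_1,\psi_0}$ and to $\nu_{G_1,\psi}$, with $b\lesssim\Xi m^{-1/2}$ and constants that do not depend on $C_1$. For large $C_1$, that lemma and Lemma D.5(i) give
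$$
\nu_{G_1,\psi}(\Theta_r)\ge\tfrac12,\qquad|\nabla F(G_1)|\le r,\qquad\int_{|u|>r}|u|^2\,d\Pi_1^\pi\lesssim\frac1n .
$$
The two measures have the same conditional law on $\Theta_r$. Therefore
$$
W_2^2(\Pi_1^\pi,\delta_{\nabla F(G_1)})\le2\Psi\{G_1,\max(\lambda_A,\lambda_{A'})\}^2+C/n.\qquad∎
$$

**Lemma D.7** (Gaussian coupling). *Let $K\ge2$ and let $m$ exceed a large constant. There is a nonrandom law $\mathcal N=N(0,CI/m)$ such that the following holds on $\mathcal E_1$.*

*We have $cI\preceq\Sigma\preceq CI$. The density of $N(G,\Sigma/m)$, multiplied by $(1+m|z|^2)^2$, is at most a constant times the density of $\mathcal N$. There is a coupling of $(A,A')$ with $Z\sim N(G,\Sigma/m)$ such that*
$$
E_*\Psi(Z,\lambda_A+|G_1-Z|)\lesssim\rho .
$$
*The same holds for $\lambda_{A'}$, with another coupling.*

*Proof.* For a unit vector $v$, two uses of the Cauchy–Schwarz inequality give
$$
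\tfrac12v^\top Hv\le\mathbb P^\pi(v^\top g)^2\le\left(\mathbb P^\pi|v^\top g|\;\mathbb P^\pi B^3\right)^{1/2}\lesssim\{v^\top(\Sigma+GG^\top)v\}^{1/4}.
$$
Since $|G|^2\le1/m$, this bounds $\Sigma$ from below. The upper bound holds on $\mathcal E$. The density bound follows from these two bounds and $|G|\le m^{-1/2}$.

*Sampling with replacement.* Put $x_i=w_ig_i-G$. Draw $I_1,\dots,I_m$ independently and uniformly from $S$. Set $J_k=I_k$ unless $I_k\in\{J_1,\dots,J_{k-1}\}$; in that case, draw $J_k$ uniformly from the unused units. The $J_k$ form a simple random sample. Let the first $|A|$ of them be $A$ and the rest be $A'$.

A redraw at step $k$ has probability at most $m/n$. By symmetry, $I_k$ and $J_k$ are each uniform on $S$ given that event. Hence $E_*|x_{J_k}-x_{I_k}|^2\lesssim m/n$. The conditional mean of this difference, given the past, is $-(n-k+1)^{-1}\sum_{l<k}x_{J_l}$. Its $L_2$ norm is $O(\sqrt m/n)$, because $m\le n/2$. Separating the martingale part from the conditional means shows that
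$$
\eta_3=\Big|\frac1m\sum_{k=1}^m(x_{J_k}-x_{I_k})\Big|\quad\text{satisfies}\quad\|\eta_3\|_2\lesssim n^{-1/2}.
$$

*Normal approximation.* Theorem 1 of Bonis (2020) concerns the normalized sum of $k$ independent copies of a centered vector $\xi\in\mathbb R^d$ with identity covariance. It bounds the $W_2$ distance from this sum to $N(0,I_d)$ by
$$
14\,d^{1/4}\,\|E(\xi\xi^\top|\xi|^2)\|_{\mathrm{HS}}^{1/2}\,k^{-1/2}.
$$
Apply it to $\Sigma^{-1/2}x_{I_k}$ on the two blocks of indices, with independent randomization. We obtain independent vectors
$$
Z^{(1)}\sim N(0,|A|\Sigma/m^2),\qquad Z^{(2)}\sim N(0,|A'|\Sigma/m^2).
$$
Their distances $\eta_1$ and $\eta_2$ from the corresponding block sums $m^{-1}\sum x_{I_k}$ have $L_2$ norm $O(1/m)$.

Put $Z=G+Z^{(1)}+Z^{(2)}$. Then $|G_1-Z|\le\eta_1+\eta_2+\eta_3$. By construction, $(\lambda_A,\eta_1,Z^{(1)})$ is independent of $(\eta_2,Z^{(2)})$.

*Conclusion.* Let $\lambda_0=n^{-1/2}+(\overline T/\sqrt n)^{1/2}$. On $\{\eta_3\le\lambda_0\}$, monotonicity gives
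$$
\Psi(Z,\lambda_A+|G_1-Z|)\le\Psi\{Z,2(\lambda_A+\eta_1+\lambda_0)\}+\Psi\{Z,2(\eta_2+\lambda_0)\}.
$$
For the first term, condition on the first block and apply Lemma D.5(iv) with $z=G+Z^{(1)}$. Its expectation is at most
$$
C\,\|\lambda_A+\eta_1+\lambda_0\|_2\,\big\|1+m|G+Z^{(1)}|^2\big\|_2\lesssim\rho .
$$
The second term is treated in the same way, by conditioning on the second block.

On $\{\eta_3>\lambda_0\}$, use Lemma D.5(ii). Every term other than $T(a(Z))$ has expectation $O(\rho)$. For that term, the density bound and the inequalities of Cauchy–Schwarz and Chebyshev give
$$
E_*\left[T(a(Z))1\{\eta_3>\lambda_0\}\right]\lesssim\frac{\overline T\,\|\eta_3\|_2}{\lambda_0}\lesssim\frac{\overline T}{\sqrt n\,\lambda_0}\le\lambda_0\le\rho.\qquad∎
$$
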